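\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Double-Spend Counterattacks under Price Uncertainty:\\
When Any Reputation Cost Is Enough}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moroz, Aronoff, Narula and Parkes (2020) showed that the threat of a counterattack supports an equilibrium without double-spending. Their game has one victim, reorganizations of fixed depth, and a known price decline. If every reorganization removes a fraction $\gamma$ of the initial price, their safety condition for a transaction of value $v$ is a reputation cost above $\gamma v$. We allow a random price, reorganizations of any depth, and any number of victims, who have publicly known stakes and pay in turn without contracts. For every exogenous price process, we give a necessary and sufficient condition for a subgame perfect equilibrium in which the attacker never attacks. For falling prices, a strict form of the condition excludes attack in \emph{every} subgame perfect equilibrium. In particular, if the price drops are independent draws from a nonincreasing density, then an arbitrarily small reputation cost, borne by a single victim, protects transactions of every size.
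\end{abstract}

\section{Introduction}

A Proof-of-Work (PoW) blockchain treats the branch with the most work as the true record of payments. Someone who rents enough hashrate can therefore pay on one branch, collect the goods, and then publish a heavier branch without the payment. Budish \cite{Budish} argues that such a reorganization (\emph{reorg}) can cost little compared with what it steals.

The victim can rent hashrate too. In the \emph{Retaliation game} of Moroz, Aronoff, Narula and Parkes \cite{MANP}, an attacker and a victim take turns paying $c$ to reverse each other's reorgs. The disputed coins, initially worth $v$, lose value on a known schedule, and the victim suffers a reputation cost $r$ if she gives up. The main theorem of \cite{MANP} is that if the victim has the last profitable move, then some subgame perfect equilibrium (SPE) has no attack. When the coins lose $\gamma v$ per reorg, $r>\gamma v$ is sufficient.

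That argument rests on knowing whose profitable move comes last, although the price responses reported in \cite{MANP} vary widely. It also does not let the attacker mine a long lead to make the reply more expensive. Attacks on several victims, and the behavior of miners whose blocks are orphaned, are left as open questions.

\paragraph{Our Contributions.}
We study the game with a random price, $n$ victims, and a choice of reorg depth. All stakes are public, the price process is exogenous, and the victims pay toward a counterattack one after another, each in her own interest.

Our main result (Theorem~\ref{thm:main}) is that an SPE in which the attacker never attacks exists if and only if an explicit one-step inequality holds. This needs no price decline, and it contains the no-attack theorem of \cite{MANP}. If the price is falling, in the sense of Section~\ref{sec:model}, and the inequality has slack, then no SPE has an attack. Both conditions depend on the victims only through their total stake $v$ and total reputation cost $r$.

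Second, we show that uncertainty can lower the required reputation cost to zero. Replace the drop $\gamma$ by independent draws from any nonincreasing density. Then every $r>0$ excludes attack in every SPE, for all $v$, $c$ and $n$ and any permitted depth (Theorem~\ref{thm:linear}). For independent, identically distributed (i.i.d.) proportional drops and unlimited depth, we find the exact threshold for large $v$. It is $\omega v$, for an explicit constant $\omega$ that vanishes when small drops are not too rare (Theorem~\ref{thm:prop}). With one victim and bounded depth, we also treat bounded i.i.d.\ price factors that fall only on average. There, a reputation cost independent of $v$ suffices (Theorem~\ref{thm:rise}).

Third, we let block rewards be lost with the branch that carries them, and treat the orphaned miners as players. For proportional drops with $\omega=0$ and a finite coin supply, every $r>0$ still excludes attack in every SPE (Theorem~\ref{thm:rewards}).

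\medskip
Section~\ref{sec:round} studies how the victims pay for one counterattack. Section~\ref{sec:game} defines the full game and proves the main theorem and the safety conditions. Section~\ref{sec:rewards} adds block rewards. Section~\ref{sec:disc} discusses limits of the results, and Section~\ref{sec:concl} concludes.

\subsection{Related Work}

\subsubsection{Game-Theoretic Analyses of Counterattacks}

The closest work is \cite{MANP}, from which we take the alternating game and the reputation cost. Counterattacks were raised earlier by Bonneau \cite{Bonneau} and Judmayer et al.\ \cite{Judmayer}, and Vorick \cite{Vorick} argued informally that they do not deter. Aronoff and Ardis \cite{ADESS} later considered a symmetric variant of the Retaliation game in which block rewards are part of the prize. They observe that its outcome is indeterminate, and obtain deterrence by changing the protocol. Section~\ref{sec:rewards} gives conditions under which a game with such a growing prize has a determinate outcome under the heaviest-chain rule.

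\subsubsection{Standard Game-Theoretic Models}

The War of Attrition is due to Maynard Smith \cite{MS}. The idea that a shrinking prize unravels the contest in favor of the side that can last longer appears in Ghemawat and Nalebuff \cite{GN}, and our uniqueness proof is an unraveling argument of this kind. Choosing the depth of a reorg is a form of jump bidding, studied for a constant prize by O'Neill \cite{ONeill}, Leininger \cite{Leininger}, and Dekel, Jackson and Wolinsky \cite{DJW}.

Wars of attrition with random payoffs are studied in \cite{Murto,GKK,DGM,Gie}. Murto \cite{Murto} and D\'ecamps, Gensbittel and Mariotti \cite{DGM} show that, when payoffs follow a diffusion, an asymmetry between the players need not select a winner. Gieczewski \cite{Gie} obtains uniqueness when the state can turn against either player. These models have two players who choose when to stop, whereas here one side is a group and each side also chooses how far to escalate.

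For the victims, a counterattack is a threshold public good \cite{BL,ER,AP}. Parts (i) and (ii) of Lemma~\ref{lem:round} are the familiar backward induction for sequential contributions. Part (iii) is a robust version, which we need because later play may depend on who paid.

\section{A Model of a Single Joint Counterattack}\label{sec:round}

\subsection{Model}

A \emph{funding round} has a target $R>0$ and values $W_1,\dots,W_n\ge0$. Victims $1,\dots,n$ move in order. Victim $j$ sees the earlier payments and makes a nonrefundable payment $b_j\ge0$. The round \emph{succeeds} if $\sum_j b_j\ge R$. For $1\le j\le n+1$, let
\[
R_j=R-\sum_{i<j}b_i,\qquad T_j=\sum_{i\ge j}W_i
\]
be the remaining shortfall and the remaining value. Write $x^+=\max(x,0)$. Every payment in $[0,R_j^+]$ is allowed, and larger ones may be allowed too.

Victim $j$ has payoff $u_j=u_j(b_1,\dots,b_n)$, which will include her expected payoff from later play. We assume
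\begin{equation}\label{eq:basic}
u_j\le W_j\one\{\text{success}\}-b_j,
\qquad\text{and}\qquad u_j\ge0\ \text{ whenever } b_j=0 .
\end{equation}
Strategies may be mixed and may depend on the whole history. Throughout the paper, strategies and probability laws are Borel measurable, and an SPE must be optimal at every history.

\subsection{Analysis}

\begin{lemma}[Funding a counterattack]\label{lem:round}
Assume \eqref{eq:basic}.
\begin{enumerate}[label=(\roman*)]
\item In every SPE, the round fails almost surely from any node with $R_j>T_j$.
\item If $u_j=W_j-b_j$ on success for every $j$, then there is a pure SPE in which the round succeeds exactly when $R\le T_1$.
\item For all $n$, $B>0$ and $\alpha\in(0,1)$ there is $\delta>0$ with the following property. Suppose that $T_1\le B$ and that, for every $j$ and whenever $b_j\le R$,
\begin{equation}\label{eq:lower}
u_j\ge W_j-b_j-\delta\ \text{ on success},\qquad u_j\ge-2B\ \text{ on failure}.
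\end{equation}
If $R\le T_1-\alpha$, then every SPE succeeds with probability at least $1-\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $q$ be the probability of success from the node. Each of the victims $j,\dots,n$ can secure $0$ by paying nothing. By \eqref{eq:basic}, their expected payoffs sum to at most $q(T_j-R_j)$. Hence $q=0$.

(ii) Put $b_j^0=(R_j-T_{j+1})^+$. Let victim $j$ pay $b_j^0$ if $R_j\le T_j$, and nothing otherwise. By backward induction, the round succeeds from a node exactly when $R_j\le T_j$. So victim $j$ obtains success exactly when she pays at least $b_j^0$. Success gives her at most
\[
S_j=W_j-b_j^0=\min(W_j,\,T_j-R_j),
\]
and failure gives her at most $0$. Her strategy earns $\max(S_j,0)$, so it is optimal.

(iii) We prove the following claim by downward induction on $j$. For every $\alpha\in(0,1)$ there is $\delta_j(\alpha)>0$, depending only on $j,n,B,\alpha$, such that if $T_1\le B$ and \eqref{eq:lower} holds with $\delta\le\delta_j(\alpha)$, then every SPE succeeds with probability at least $1-\alpha$ from every node with $R_j\le T_j-\alpha$.

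For $j=n+1$, such a node is already a success. For $j\le n$, put
\[
\alpha'=\frac{\alpha^2}{4+6B}\le\frac\alpha2,\qquad
\delta_j(\alpha)=\min\{\alpha',\delta_{j+1}(\alpha')\}.
\]
If $R_j\le T_{j+1}-\alpha'$, the claim for $j+1$ applies whatever victim $j$ pays. Otherwise $W_j=T_j-T_{j+1}>\alpha-\alpha'$, and so $S_j\ge\alpha/2$.

Let $q$ be the equilibrium probability of success from the node. By (i), a payment below $b_j^0$ leads to failure. So the equilibrium payoff of victim $j$ is at most $qS_j$. She could instead pay $b=\min(b_j^0+\alpha',R_j^+)$. This either meets the target or leaves $R_{j+1}\le T_{j+1}-\alpha'$, so the round then fails with probability at most $\alpha'$. By \eqref{eq:lower}, the deviation earns at least
\[
W_j-b-\delta-\alpha'(W_j+2B)\ \ge\ S_j-(2+3B)\alpha'.
\]
Therefore $(1-q)S_j\le(2+3B)\alpha'=\alpha^2/2$, which gives $1-q\le\alpha$.
\end{proof}

\section{The Retaliation Game with a Random Price}\label{sec:game}

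\subsection{The Multi-Victim Double-Spending Model}\label{sec:model}

The game has the following elements.
\begin{itemize}[label=$\cdot$]
\item There is an attacker $A$ and there are $n$ victims. Victim $j$ has $v_j\ge0$ coins at stake and a reputation cost of $r_j\ge0$ dollars. Let $v=\sum_jv_j>0$ and $r=\sum_jr_j$.
\item A minimal reorg costs $c>0$ dollars. The side making a reorg may spend up to $L\in[0,\infty]$ more on a longer lead. We call this extra amount \emph{padding}. The other side must make it up in order to reply.
\item The price of a coin after $t$ reorgs is $P_t\ge0$, with $P_0=1$. Each feasible price path $s=(P_0,\dots,P_t)$ determines a law for $P_{t+1}$, concentrated on feasible continuations, with finite mean $M_t=\E[P_{t+1}\mid s]$.
\end{itemize}

At time $t=0,1,2,\dots$, the side to move sees the whole history and faces padding $\ell_t$, where $\ell_0=0$. At even $t$, the attacker either quits, or attacks by choosing $\ell_{t+1}\in[0,L]$ and paying $c+\ell_t+\ell_{t+1}$. At odd $t$, the victims play a funding round with target $c+\ell_t$, paying at most $c+\ell_t+L$ in total. If it succeeds, the excess over the target becomes $\ell_{t+1}$. After each reorg the next price is drawn. All payments are finite, also when $L=\infty$.

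The game ends when $A$ quits or a funding round fails. If $A$ quits at time $t$, victim $j$ receives $v_jP_t+r_j$. If the round at time $t$ fails, $A$ receives $vP_t$. There are no other receipts, and none if play never ends. Each player maximizes expected receipts minus payments, with payoff $-\infty$ if expected payments are infinite. Crediting $r_j$ for a win is equivalent to charging it for a loss. Since anyone can stop paying, continuation payoffs in an SPE are nonnegative.

We call the price \emph{falling} if all feasible paths are nonincreasing and, for every $p\ge c/v$ and $\delta'>0$, there is $\eta>0$ such that
\begin{equation}\label{eq:falling}
\Pr(P_{t+1}\ge p\mid s)\le\delta'\qquad\text{whenever $t$ is odd and }P_t<p+\eta .
\end{equation}
In words, a counterattack made just above a price level is likely to take the price below that level.

The game of \cite{MANP} is the case $n=1$, $L=0$ and $P_t=\phi(t)$.\footnote{We index prices as in Figure~1 of \cite{MANP}. Their text values a reorg made at time $t$ at $\phi(t)v$. That convention is the case $P_{t+1}=\phi(t)$, and is also covered.} Its price is falling if $\phi$ decreases strictly while positive and eventually goes below $c/v$.

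\subsection{Equilibrium Analysis}

For a price path $s$ ending at an even time $t$, define
\[
\Gamma_s(y)=\E\bigl[\,vP_{t+1}\one\{vM_{t+1}<y\}\bigm| s\,\bigr].
\]
This function is nondecreasing, and it is zero for $y\le0$. Suppose an attack costs $C$ to reverse, and the victims give up exactly when their total stake $vM_{t+1}+r$ is below $C$. Then $\Gamma_s(C-r)$ is the expected amount that this attack steals.

We call $r$ \emph{safe} if
\begin{equation}\label{eq:safe}
\Gamma_s(C-r)\le C\qquad\text{for all such $s$ and all } C\in[c,c+L].
\end{equation}
We call it \emph{strictly safe} if there is $\eps>0$ such that $\Gamma_s(C-r+\eps)\le C-\eps$ for all these $s$ and $C$. Finally, we say that $r$ \emph{deters} if an SPE exists and, in every SPE, $A$ quits with probability one at every history.

\begin{theorem}[No attack in any equilibrium]\label{thm:main}
For any number of victims and any $L\in[0,\infty]$:
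\begin{enumerate}[label=(\alph*)]
\item There is an SPE in which $A$ quits at every history if and only if $r$ is safe.
\item If the price is falling and $r$ is strictly safe, then $r$ deters.
\item If all feasible price paths are nonincreasing and \eqref{eq:safe} fails for some $C$ at the initial path $s_0=(1)$, then in every SPE, $A$ attacks at time $0$ with probability one.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider an attack at time $t$, and write $C=c+\ell_{t+1}$. The attack costs at least $C$. It is followed by a funding round with target $R=C$, to which we assign the values $W_j=v_jM_{t+1}+r_j$. Thus $T_1=vM_{t+1}+r$. An SPE of the whole game induces an SPE of this round, with $u_j$ the continuation payoff net of $b_j$.

Condition \eqref{eq:basic} holds in two cases. If $A$ always quits, then $u_j=W_j\one\{\text{success}\}-b_j$. If prices never rise, then after a success victim $j$ receives at most $v_jP_{t+2}+r_j$, which has mean $W_j$, and her equilibrium continuation payoff is nonnegative.

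\smallskip
(a) Let $r$ be safe. Let $A$ always quit, and let the victims play each round as in Lemma~\ref{lem:round}(ii). The game ends after the current round whatever the victims do, so their play is optimal.

Now take any strategy for $A$, starting at one of his turns. Conditional on an attack at time $t$, his expected receipts from the round at time $t+1$ are $\Gamma_s(C-r)\le C$. This is at most what he pays at time $t$. Summing over $t$, his expected total receipts are at most his expected total payments. So quitting is optimal.

Conversely, take an SPE in which $A$ always quits, and suppose \eqref{eq:safe} fails at $(s,C)$. Take a history with price path $s$ and $\ell_t=0$. Let $A$ attack once, paying $C$, and then quit. By Lemma~\ref{lem:round}(i), the victims fail whenever $vM_{t+1}+r<C$. So $A$ gains at least $\Gamma_s(C-r)-C>0$, a contradiction.

\smallskip
(c) Here \eqref{eq:basic} holds in every SPE. The same deviation at time $0$ has positive payoff, so $A$ does not quit there with positive probability.

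\smallskip
(b) A strictly safe $r$ is safe, so an SPE exists by (a). Fix any SPE, and suppose that $A$ attacks with positive probability at some history. Let $p^*$ be the infimum of the current price over all such histories. An attack at price $P$ gains at most $vP-c$, so $p^*\ge c/v$.

Take $\eps$ from strict safety and put $B=v+r$. Choose, in this order:
\begin{itemize}[label=$\cdot$]
\item $\alpha\in(0,\min(\eps,1))$ with $v\alpha<\eps/2$;
\item $\delta$ from Lemma~\ref{lem:round}(iii), for $n$, $B$ and $\alpha$;
\item $\delta'>0$ with $B\delta'\le\delta$ and $v\delta'<\eps/2$;
\item $\eta$ from \eqref{eq:falling}, for $p^*$ and $\delta'$.
\end{itemize}
There is a history, with price path $s$ and $P_t<p^*+\eta$, at which $A$ attacks with positive probability. Fix any attack there.

We have $P_{t+1}<p^*+\eta$. So if the next round succeeds, then $P_{t+2}<p^*$ with probability at least $1-\delta'$. In that event $A$ quits, by the definition of $p^*$. Otherwise each victim's continuation payoff is still nonnegative. Hence, on success,
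\[
u_j\ge W_j-b_j-B\delta'\ge W_j-b_j-\delta .
\]
Let $\mathcal E$ be the event $vM_{t+1}+r<C+\eps$. Outside $\mathcal E$ we have $R\le T_1-\alpha$ and $T_1\le B$, and on failure $u_j=-b_j\ge-B$ whenever $b_j\le R$. By Lemma~\ref{lem:round}(iii), the round then fails with probability at most $\alpha$.

The attacker can be paid in three ways.
\begin{enumerate}
\item The round fails on $\mathcal E$. This contributes at most $\Gamma_s(C-r+\eps)\le C-\eps$ in expectation.
\item The round fails outside $\mathcal E$. This contributes at most $v\alpha$.
\item The round succeeds and he attacks again. This requires $P_{t+2}\ge p^*$, so it contributes at most $v\delta'$.
\end{enumerate}
He pays at least $C$. So every attack at this history has expected payoff at most $-\eps+v\alpha+v\delta'<0$. Quitting gives $0$, and we have a contradiction.
\end{proof}

In the game of \cite{MANP}, $\Gamma_s(c-r)=v\phi(t+1)\one\{v\phi(t+2)+r<c\}$. So $r$ is safe exactly when every strictly profitable attack has a weakly profitable reply. This holds if the victim has the last profitable move, and the equilibrium built in (a) is then that of \cite[Theorem~3.1]{MANP}. Part (c), and the statements derived from it below, concern every SPE. They do not assert that one exists.

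\subsection{Reputation Safety Conditions}

We now compute the condition for particular price processes.

\begin{lemma}[A uniform bound]\label{lem:slack}
Let $r_0\ge0$, and suppose $\Gamma_s(y)\le y+r_0$ for all $s$ and all $y>0$. Then, for all $c$ and $L$, every $r\ge r_0$ is safe and every $r>r_0$ is strictly safe.
\end{lemma}

\begin{proof}
Put $\eps=\min\{c,(r-r_0)/2\}\ge0$. For $C\ge c$,
\[
\Gamma_s(C-r+\eps)\le(C-r+\eps+r_0)^+\le C-\eps. \qedhere
\]
\end{proof}

The first process is the linear decline of \cite[Theorem~3.2]{MANP}, with the drop made random.

\begin{theorem}[Linear decline]\label{thm:linear}
Let $P_{t+1}=(P_t-\xi_{t+1})^+$, where the $\xi_t>0$ are i.i.d.\ with finite mean $\gamma$.
\begin{enumerate}[label=(\alph*)]
\item Every $r>\gamma v$ deters.
\item If $\xi$ has a nonincreasing density on $(0,\infty)$, then $r=0$ is safe and every $r>0$ deters, for all $v$, $c$, $n$ and $L$.
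\item If $\xi\equiv\gamma\le1/2$, $L=\infty$, $c<(1-\gamma)v$ and $r<\gamma v$, then $A$ attacks at time $0$ in every SPE.
\end{enumerate}
\end{theorem}

\begin{proof}
The price is falling, because the probability in \eqref{eq:falling} is at most $\Pr(\xi<\eta)$. For (a) and (b), it therefore suffices to check Lemma~\ref{lem:slack} and apply Theorem~\ref{thm:main}.

(a) We have $M_{t+1}\ge P_{t+1}-\gamma$, so $\Gamma_s(y)\le y+\gamma v$.

(b) Let $f$ be the density. Then $M_t=\mu(P_t)$, where
\[
\mu(p)=\E(p-\xi)^+=\int_0^p x f(p-x)\,dx
\]
is continuous and nondecreasing, with $\mu(0)=0$. Given $y>0$, let $q$ be the supremum of those $x\in[0,P_t]$ with $v\mu(x)<y$. Then $v\mu(q)\le y$. Since $q\le P_t$ and $f$ is nonincreasing,
\[
\Gamma_s(y)\le v\int_0^q x f(P_t-x)\,dx\le v\int_0^q x f(q-x)\,dx=v\mu(q)\le y .
\]

(c) Choose $C$ with $\max\{c,(1-2\gamma)v+r\}<C<(1-\gamma)v$. Then $\Gamma_{s_0}(C-r)=(1-\gamma)v>C$, and Theorem~\ref{thm:main}(c) applies.
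\end{proof}

For $\gamma=0.1$ and $v=10{,}000$, the condition of \cite{MANP} asks for a reputation cost above \$1{,}000. If the drop is instead uniform on $(0,0.2)$, with the same mean, one cent is enough. One cent also suffices for any larger theft from any number of victims.

For proportional changes we can say exactly when this happens. Let $P_{t+1}=P_tZ_{t+1}$, where the $Z_t>0$ are i.i.d.\ with finite mean $m$. Define
\[
G(z)=\E[Z\one\{Z<z\}],\qquad
\omega=\sup_{z\ge0}\bigl(G(z)-mz\bigr),\qquad
H=\sup_{z>0}\frac{G(z)}{z}.
\]
Note that $\omega\ge0$ and $0<H\le1$.

\begin{theorem}[Proportional changes]\label{thm:prop}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\omega=0$, every $r\ge0$ is safe. We have $\omega=0$ if $m\ge1$, and also if $\Pr(Z<z)\le z$ for all $z\in(0,1)$.
\item Let $Z<1$. Every $r>\omega v$ deters. If $L=\infty$, $c<\omega v$ and $r<\omega v$, then $A$ attacks at time $0$ in every SPE.
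\item Let $Z<1$ and $L=0$, and put $r_*=c(1-m/H)$. Every $r>r_*$ deters, for all $v$. If $r<r_*$, there is a $v$ for which $A$ attacks at time $0$ in every SPE. Moreover, $r_*=0$ if and only if $\omega=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $x=vP_t$. Since $M_{t+1}=mP_{t+1}$, for $y>0$ we have
\begin{equation}\label{eq:prop}
\Gamma_s(y)=x\,G\!\left(\frac{y}{mx}\right)\le\min\left\{y+\omega x,\ \frac{H}{m}\,y\right\}.
\end{equation}

(a) The first statement follows from \eqref{eq:prop} and Lemma~\ref{lem:slack}. If $m\ge1$, then $G(z)\le z\le mz$. In general, $\one\{Z<z\}$ is a nonincreasing function of $Z$, so its covariance with $Z$ is at most zero. Thus $G(z)\le m\Pr(Z<z)$, and the second hypothesis gives $G(z)\le mz$ for all $z\ge0$.

(b) When $Z<1$, the probability in \eqref{eq:falling} is at most $\Pr(Z\ge p/(p+\eta))$. This tends to $0$ with $\eta$ for every $p>0$, so the price is falling. As $x\le v$, Lemma~\ref{lem:slack} applies with $r_0=\omega v$, and Theorem~\ref{thm:main}(b) gives the first statement.

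For the second, choose $z$ with $v(G(z)-mz)>\max(c,r)$, and let $C=\max(c,\,mvz+r)$. Then $\Gamma_{s_0}(C-r)\ge vG(z)>C$. Apply Theorem~\ref{thm:main}(c).

(c) The inequality $r>r_*$ says that $(c-r)H/m<c$. By \eqref{eq:prop}, we then have $\Gamma_s(c-r+\eps)\le(c-r+\eps)^+H/m\le c-\eps$ for small $\eps>0$. So $r$ is strictly safe and deters.

If $r<r_*$, choose $z>0$ with $(c-r)G(z)/(mz)>c$, and set $v=(c-r)/(mz)$. Then $\Gamma_{s_0}(c-r)=vG(z)>c$, and Theorem~\ref{thm:main}(c) applies. Finally, $H\ge G(1)=m$, with equality exactly when $\omega=0$.
\end{proof}

Thus, for proportional drops and unlimited depth, the threshold for large $v$ is either zero or linear in $v$. A certain drop of a fraction $\Delta$ has $\omega=\Delta(1-\Delta)$ and $r_*=\Delta c$. In that case, letting the attacker choose the depth raises the threshold from at most $\Delta c$ to $\Delta(1-\Delta)v$.

A small amount of randomness removes both thresholds. Keep the drop equal to $\Delta$ with probability $1-\Delta$, and otherwise draw it uniformly from $(0,\Delta)$. Then $\Pr(Z<z)$ is $0$ for $z\le1-\Delta$ and equals $z$ for $1-\Delta<z<1$. So $\omega=0$, and every $r>0$ deters.

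When the price can rise, Theorem~\ref{thm:prop}(a) gives existence only. The next result recovers the conclusion about every SPE, at a reputation cost that does not grow with the transaction.

\begin{theorem}[Decline on average]\label{thm:rise}
Let $n=1$ and $L<\infty$. In the proportional model, suppose that $Z$ is bounded, $Z\ge a>0$, and $m<1$. Choose $\theta\in(1,2]$ with $\E Z^\theta\le1$, and put
\[
K=\frac{c+L}{1-m},\qquad
\bar r=2K+\frac{K}{\theta-1}\log\frac{K}{(\theta-1)a^2c}.
\]
Then every $r>\bar r$ deters, for all $v$.
\end{theorem}

\begin{proof}
Such a $\theta$ exists by continuity. Since $a\le m<1$, we have $r>2K>c+L$. So the left side of \eqref{eq:safe} is zero, and an SPE exists.

Fix an SPE and write $X_t=vP_t$. Both $X_t$ and $X_t^\theta$ are nonnegative supermartingales. Suppose $A$ attacks with positive probability at some history, and let $x^*$ be the infimum of $X_t$ over all such histories. By optional stopping, an attack gains at most $X_t-c$, so $x^*\ge c$.

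Consider a turn of the victim with $X_t=y$, and put $\lambda=(\log(y/x^*))^+$. Suppose she pays exactly the target at this and every later turn. For $k\ge1$, she needs a $(k+1)$-st counterattack only if $X_{t+2k-1}\ge x^*$. By Markov's inequality, this has probability at most $\min(1,m^ke^\lambda)$. Her expected number of counterattacks is therefore at most
\[
1+\frac{\lambda}{\log(1/m)}+\frac1{1-m}\le\frac{2+\lambda}{1-m}.
\]
In particular, she wins almost surely. When $A$ quits, he either does so at once, or he attacked two reorgs earlier at a value of at least $x^*$. In both cases the coins are worth at least $a^2\min(y,x^*)$. Each counterattack costs at most $c+L$, so this plan earns at least
\[
r+a^2\min(y,x^*)-K(2+\lambda).
\]
She gives up with positive probability only if this is at most zero. Since $r>2K$, that requires $y>x^*$, and then
\[
y\ge Y:=x^*\exp\!\left(\frac{r+a^2x^*}{K}-2\right).
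\]

So $A$ is paid only at values of at least $Y$. By optional stopping for $X^\theta$, his expected receipts after an attack at value $x$ are at most $x^\theta/Y^{\theta-1}$. This must be at least $c$ wherever he attacks with positive probability. Let $x$ tend to $x^*$, and put $\beta=(\theta-1)a^2/K$. We obtain
\[
c\le x^*e^{-\beta x^*}e^{-(\theta-1)(r/K-2)}\le\beta^{-1}e^{-(\theta-1)(r/K-2)} .
\]
This rearranges to $r\le\bar r$, a contradiction.
\end{proof}

\subsection{Modeling Assumptions}

As in \cite{MANP}, players are risk neutral, have no budget limits, rent hashrate on equal terms, and know one another's payoffs. A reorg that is paid for always succeeds. We also assume that the law of the price does not depend on the padding. The attacker can choose how costly his reorg is to reverse, but cannot choose or foresee the market's reaction to it.

\section{Retaliation with Orphaned Block Rewards}\label{sec:rewards}

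So far, as in \cite{MANP}, costs have been net of block rewards. But a reward is collected only if its branch wins, so mining raises the stakes. We now include this effect.

Payments are now gross rental costs, and the \emph{work} of a branch is the total paid for it since the fork. Initially the attacker's branch has no work. The victims' branch has work at least $c/2$, mined during the escrow period. A reorg must put its branch ahead by at least $c/2$, and any greater lead is allowed. Thus a minimal reply to a minimal reorg costs $c$, as before.

A branch with work $w$ has minted $\rho(w)$ coins. We assume that $\rho$ is bounded, which is a finite coin supply, and that
\[
\rho(0)=0,\qquad 0\le\rho(w')-\rho(w)\le w'-w\quad\text{for } w'\ge w .
\]
The upper bound says that mining makes no profit at the initial price. It may hold with equality over any bounded range, as it does under free entry with no market friction.

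Minted coins belong to whoever paid for the corresponding work. At the end of the game, those on the winning branch are added to their owners' receipts at the current price. The miners of the escrow period are included among the $n$ victims, and may have $v_j=r_j=0$.

\begin{theorem}[No attack with block rewards at stake]\label{thm:rewards}
In this game, let the price follow the proportional model with $Z<1$ and $\omega=0$. For every $r\ge0$ there is an SPE in which $A$ quits at every history, and every $r>0$ deters.
\end{theorem}

\begin{proof}
Put $\bar N=v+\sup\rho$ and $B=\bar N+r$. Consider an attack at time $t$ that raises the attacker's work from $w_A$ to $w_A'$, while the victims' branch has work $w\ge w_A+c/2$. The attacker now holds $N=v+\rho(w_A')$ coins on his branch. The victims must reach $w'=w_A'+c/2$, at gross cost $C=w'-w$. We have
\[
c\le C\le w_A'-w_A ,
\]
so the attack again costs at least $C$.

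We express the reply as a funding round in net payments. Let $M=M_{t+1}<1$ and $g(x)=x-M\rho(x)$. The function $g$ is continuous, strictly increasing and unbounded. If victim $j$ extends the branch from $w_{j-1}$ to $w_j$, where $w_0=w$, set $b_j=g(w_j)-g(w_{j-1})$. The target is $R=g(w')-g(w)>0$.

Let $N_j$ be the coins of victim $j$ on the branch before the round, including $v_j$, and set $W_j=MN_j+r_j$. Since $\sum_jN_j=v+\rho(w)$, we have $T_1\le B$ and
\begin{equation}\label{eq:mirror}
T_1-R=M\bigl(v+\rho(w')\bigr)+r-C\ \ge\ MN+r-C .
\end{equation}

We next check the payoffs. On failure, $u_j=-(w_j-w_{j-1})$, which lies in $[-b_j-\bar N,\,-b_j]$ and is zero when $b_j=0$. On success, $u_j=W_j-b_j$ if $A$ then quits for certain. In any SPE, $u_j\le W_j-b_j$ on success, because the price never rises and later work costs at least the value of the coins it mints. Continuation payoffs are nonnegative, so \eqref{eq:basic} holds. If $A$ quits after a success with probability at least $1-\delta'$, then $u_j\ge W_j-b_j-B\delta'$ on success. In that case \eqref{eq:lower} holds, provided $R\le B$ and $B\delta'\le\delta$.

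Since $\omega=0$, the computation \eqref{eq:prop} with $x=NP_t$ gives
\begin{equation}\label{eq:anyN}
\E\bigl[NP_{t+1}\one\{NM_{t+1}<y\}\bigm| s\bigr]\le y^+\qquad\text{for all } N>0 \text{ and all } y .
\end{equation}

For existence, let $A$ always quit and let the victims follow Lemma~\ref{lem:round}(ii). By \eqref{eq:mirror}, they fail only if $MN+r<C$. By \eqref{eq:anyN}, the attacker's expected receipts from that round are at most $(C-r)^+\le C$. Summing over his attacks, as in Theorem~\ref{thm:main}(a), shows that quitting is optimal.

Now let $r>0$ and $\eps=\min(c,r/2)$. Suppose some SPE has an attack at some history, and define $p^*$ as in Theorem~\ref{thm:main}(b). Then $p^*\ge c/\bar N>0$, and \eqref{eq:falling} holds at $p^*$ because $Z<1$. Choose $\alpha,\delta,\delta',\eta$ as in that proof, with $\bar N$ in place of $v$. Consider any attack at a price below $p^*+\eta$.

Outside the event $MN+r<C+\eps$, inequality \eqref{eq:mirror} gives $R\le T_1-\alpha$. By Lemma~\ref{lem:round}(iii), the round then fails with probability at most $\alpha$. By \eqref{eq:anyN}, the same three cases as before bound the attacker's expected receipts by
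\[
(C-r+\eps)^++\bar N\alpha+\bar N\delta'<(C-\eps)+\eps=C .
\]
So every such attack loses money, which contradicts the definition of $p^*$.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Uncertainty helps the side that replies.}
With a known decline, the attacker can mine just enough to make the victims give up, and he profits because his reorg comes one price drop before theirs. With a random decline, he pays before seeing the drop and they decide after seeing it. A moderate lead wins only when the coins have lost much of their value. When $\omega=0$, the extra wins from a longer lead never cover its cost.

\paragraph{Some decline is needed to exclude attack in every equilibrium.}
Let the price be constant, with $n=1$, $L=0$ and $v>c$. Every $r\ge0$ is safe. Yet the profile in which $A$ always attacks and the victim never pays is also an SPE, however large $r$ is.

\paragraph{The victims must see each other's payments.}
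They need no contracts, transfers or refunds, but the order of moves matters. Suppose payments were simultaneous, prices never rose, and $v_j+r_j<c$ for all $j$. Then it would be an equilibrium of every round for nobody to pay. Mining in public is a natural way to pay in turn, since each block shows how much of the gap remains.

\section{Conclusion}\label{sec:concl}

We have characterized when retaliation supports an equilibrium in which the attacker never attacks, for any exogenous price process and any number of victims paying in turn. For falling prices, slack in the condition makes no attack the only equilibrium outcome. For the random declines identified in Theorems~\ref{thm:linear} and~\ref{thm:prop}, any positive reputation cost supplies that slack.

Our results do not cover privately known stakes, a price response that depends on the depth of the reorg, or an attacker who profits from the decline through a short position. It also remains open to find the exact threshold for deterrence when the price can rise, and to extend Theorem~\ref{thm:rise} to several victims.

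\end{document}
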